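# Exponential Rates for Rank-1 Tensor Recovery via Theta Nuclear 2- and ∞-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian measurements are needed to recover a rank-1 tensor of size $n\times\cdots\times n$ and order $d$ by theta body relaxations of the nuclear $p$-norm. Up to factors polynomial in $n$ and $d$, the first theta body needs $((n+2)/3)^{d/2}$ measurements for $p=2$ and $n\ge7$, and $(n^2/(3n-2))^{d/2}$ for signed tensors with $p=\infty$ and $n\ge3$. For $p=2$, the $k$-th theta body needs $(1+n^2/k^2)^{\Theta(d)}$, again up to polynomial factors. In particular, the bound $O(rdn)$ conjectured by Röhrich and Zhou fails for $p=2$ at every fixed level of the hierarchy.

## Introduction

Let $x^0\in(\mathbb R^n)^{\otimes d}$ be a tensor of low rank, and let $A_1,\dots,A_m$ be independent standard Gaussian tensors. Convex recovery chooses a norm and solves
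$$\min\|x\|\quad\text{subject to}\quad\langle A_i,x\rangle=\langle A_i,x^0\rangle,\quad i=1,\dots,m.\tag{1}$$
For matrices of rank $r$, the nuclear norm succeeds with $m=O(rn)$ [1]. For $d\ge3$ this norm is NP-hard to compute [2], and Rauhut and Stojanac [3] replaced its unit ball by the theta bodies of [4].

Röhrich and Zhou [5] extended this construction to nuclear $p$-norms. We consider two of their ideals. The real variety of $I_2$ consists of the rank-1 tensors of unit Frobenius norm, and that of $I_\infty$ consists of the *signed* rank-1 tensors, whose entries are $\pm1$. Let $m_k^{(p)}$ be the least $m$ for which a given $x^0\in\mathcal V(I_p)$ is, with probability at least $1/2$, the unique solution of (1) for the norm with unit ball $\mathrm{TH}_k(I_p)$. By symmetry, it does not depend on $x^0$.

It is proved in [5, Section 4.1] that, on signed rank-1 tensors, the first relaxation for $p=\infty$ is at least as good as that for $p=2$. The size of the gain is left open. It is also conjectured there that $O(rdn)$ measurements suffice for the theta body relaxations. Our first result determines both thresholds up to polynomial factors. Put
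$$R_2=\frac{n+2}3,\qquad R_\infty=\frac{n^2}{3n-2}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for $p\in\{2,\infty\}$ and all $n,d\ge2$,*
$$m_1^{(p)}\ge\frac{R_p^{d/2}}{Cd\log n}.$$
*If $p=2$ and $n\ge7$, or if $p=\infty$ and $n\ge3$, then also*
$$m_1^{(p)}\le(nd)^CR_p^{d/2}.$$

Thus the comparison in [5] can be improved by a factor exponential in $d$ for every $n\ge3$. For $n\ge7$ the exact rate of improvement is
$$\lim_{d\to\infty}\left(m_1^{(2)}\big/m_1^{(\infty)}\right)^{2/d}=1+\frac{4(n-1)}{3n^2}.$$
In the stated ranges, both thresholds are exponentially smaller in $d$ than the $n^{\lceil d/2\rceil}$ of matricization [6]. For $p=2$ and $n\le6$, we determine the base of the exponential only within 5% (Remark 2.5).

Our second result describes what higher levels of the hierarchy gain.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n,d\ge2$ and $k\ge1$,*
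$$(nd)^{-C}\Big(1+\frac{n^2}{k^2}\Big)^{cd}\le m_k^{(2)}\le(nd)^C\Big(1+\frac{n^2}{k^2}\Big)^{Cd}.$$
*If $k\le n-2$, then $m_k^{(\infty)}\ge(nd)^{-C}\exp\big(2^{-n}d/(4n^2)\big)$.*

So for $p=2$ the conjecture fails at every fixed level, already for $r=1$. When $d\ge\log n$, a number of measurements polynomial in $nd$ suffices for $p=2$ exactly when $k=\Omega\big(n\sqrt{d/\log(nd)}\big)$. For $p=\infty$ some restriction on $k$ is necessary, because that hierarchy is exact at level $n$ [5, Section 3.2]. We do not address the part of the conjecture about the nuclear norm itself.

The exponent $d/2$ is familiar from sum of squares bounds for random tensors and tensor completion [7, 8, 9, 10]. Those estimates treat the order as a constant or lose factors exponential in it, so they do not determine the base. The upper bound in Theorem 1 refines the Cauchy–Schwarz and partial transposition argument of [7, 8].

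The upper bound in Theorem 2 uses the kernel method of Fang and Fawzi [11], which Magron [12] applied to products of spheres. The recent lower bounds on convergence rates in [13, 14] concern one or two spheres. Our lower bound uses the entropy approach of Lee, Raghavendra and Steurer [15]. In particular, Lemma 3.1 is a Gaussian counterpart of the factorization after noise behind [16, Theorem 3.4]; see also [17]. We claim no novelty for that idea.

Sections 2 and 3 estimate the Gaussian widths of the first and the higher theta bodies. Section 4 converts these estimates into numbers of measurements.

## 1 Preliminaries

We describe theta bodies through functions on the variety and recall one inequality for random matrices.

### 1.1 Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $N=n^d$ and $R=R_p$. The Euclidean norm is $|\cdot|$, and the operator and Frobenius norms of matrices are $\|\cdot\|$ and $\|\cdot\|_F$. In Sections 1–3 we allow $d=1$.

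Let $\mathbb S\subset\mathbb R^n$ be the unit sphere if $p=2$, and $\{\pm n^{-1/2}\}^n$ if $p=\infty$. Let
$$\Omega=\{x=u_1\otimes\cdots\otimes u_d:\ u_i\in\mathbb S\}\subset\mathbb R^N,$$
and let $\mu$ be the law of $x$ for independent uniform $u_i$. Then $\int xx^T\,d\mu=I/N$. For independent uniform $u,v\in\mathbb S$, put $Z=\langle u,v\rangle$ and $\omega_q=\mathbb EZ^{2q}$. In both cases $n\omega_2=1/R$.

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^N$ and $g(x)=\langle G,x\rangle$.

### 1.2 Theta Bodies

The set $\Omega$ is $\mathcal V(I_2)$ or $N^{-1/2}\mathcal V(I_\infty)$. Accordingly, let $K_k$ be $\mathrm{TH}_k(I_2)$ or $N^{-1/2}\mathrm{TH}_k(I_\infty)$. The scaling does not affect (1).

**Lemma 1.1.** *For $p\in\{2,\infty\}$, every polynomial vanishing on $\mathcal V(I_p)$ belongs to $I_p$.*

*Proof.* For $p=\infty$ this is [5, Section 3.1]. For $p=2$ we have $I_2=I_0+\langle|x|^2-1\rangle$, where the Segre ideal $I_0$ is the vanishing ideal of the real rank-1 tensors [5, Section 3.3]. If $f$ vanishes on $\Omega=-\Omega$, so do its even and odd parts. Each part is congruent modulo $|x|^2-1$ to a form. This form vanishes on all rank-1 tensors and therefore lies in $I_0$. ∎

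We may thus work with functions on $\Omega$. Let $V_k$ be the space of polynomial functions of degree at most $k$ in $x$, and let $\Sigma_k$ be the cone of sums of squares from $V_k$. A *pseudo-expectation* is a linear functional $L$ on $V_{2k}$ with $L(1)=1$ and $L\ge0$ on $\Sigma_k$. The body $K_k$ is the closure of the set of points $L(x)$. Define
$$h_k(G)=\max_{y\in K_k}\langle G,y\rangle,\qquad w_k=w_k(d)=\mathbb E\,h_k(G).$$
Since $K_k$ contains $\Omega$ and lies in the unit ball, $h_k$ is 1-Lipschitz and $\sqrt{2/\pi}\le w_k\le\sqrt N$.

Let $P_k$ be the space of forms of degree $k$ restricted to $\mathbb S$, and put $D_k=\dim P_k$. Multiplication by powers of $|x|^2=1$ gives
$$V_k=P_k^{\otimes d}\oplus P_{k-1}^{\otimes d},\qquad\dim V_k\le2D_k^d.\tag{1.1}$$
Here $D_k=\binom{n+k-1}k$ for $p=2$, and $D_k=\sum_{i\le k}\binom{n-1}i$ for $p=\infty$.

Let $\phi$ be the column vector formed by an orthonormal basis of $V_k\subset L^2(\mu)$. The symmetry group is transitive on $\Omega$, so $|\phi(x)|^2=\dim V_k$ for all $x\in\Omega$.

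Finally, put $\mathcal M_d=\operatorname{span}\{xx^T:x\in\Omega\}=\mathcal M_1^{\otimes d}$. The space $\mathcal M_1$ consists of all symmetric matrices if $p=2$, and of those with constant diagonal if $p=\infty$.

**Lemma 1.2.** *We have $a-g\in\Sigma_k$ if and only if $a\ge h_k(G)$. Moreover,*
$$h_1(G)^2=\max\{\langle G,MG\rangle:\ M\in\mathcal M_d,\ M\succeq0,\ \operatorname{tr}M=1\}.\tag{1.2}$$

*Proof.* The cone $\Sigma_k=\{\phi^TQ\phi:Q\succeq0\}$ is closed, because $\operatorname{tr}Q=\int\phi^TQ\phi\,d\mu$. Adding $\varepsilon\mu$ shows that every element of its dual cone is a limit of positive multiples of pseudo-expectations. Biduality gives the first claim.

For $k=1$, a pseudo-expectation is given by $y=L(x)$ and $M=L(xx^T)\in\mathcal M_d$, subject to $\operatorname{tr}M=1$ and $M\succeq yy^T$. For fixed $M$, the maximum of $\langle G,y\rangle^2$ is $\langle G,MG\rangle$. ∎

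### 1.3 Quadratic Gaussian Matrices

For a linear map $\Phi$ on $\mathbb R^{N\times N}$, let $J(\Phi)=\sum_{a,b}E_{ab}\otimes\Phi(E_{ab})$ be its Choi matrix, where the $E_{ab}$ are the matrix units. We use the inner product
$$\langle\Phi,\Phi'\rangle=N^{-1}\langle J(\Phi),J(\Phi')\rangle_F$$
and write $\|\Phi\|_2$ for its norm. Both are multiplicative under tensor products.

We call $\Phi$ *equivariant* if it commutes with conjugation by all tensor products of $d$ signed permutation matrices. Only scalar matrices commute with all these tensor products.

**Lemma 1.3.** *If $\Phi$ is equivariant and $\Phi(Y^T)=\Phi(Y)$ for all $Y$, then*
$$\mathbb E\|\Phi(GG^T-I)\|\le C\log N\cdot\max\{\|\Phi\|_2,\|J(\Phi)\|\}.$$

*Proof.* Let $G'$ be an independent copy of $G$. By Jensen's inequality, the left side is at most
$$\mathbb E\|\Phi(GG^T-G'G'^T)\|=2\,\mathbb E\|\Phi(\xi\eta^T)\|,$$
where $\xi,\eta=(G\pm G')/\sqrt2$ are independent standard Gaussian vectors.

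Put $C_{ab}=\Phi(E_{ab})$. The iterated noncommutative Khintchine inequality [18, Theorem 2.4] bounds $\mathbb E\|\sum\xi_a\eta_bC_{ab}\|$ by $C\log N$ times the largest of
$$\Big\|\sum C_{ab}C_{ab}^T\Big\|^{1/2},\quad\Big\|\sum C_{ab}^TC_{ab}\Big\|^{1/2},\quad\Big\|\sum E_{ab}\otimes C_{ab}\Big\|,\quad\Big\|\sum E_{ba}\otimes C_{ab}\Big\|.$$
By equivariance the first two sums are scalar, and taking traces shows that they equal $\|\Phi\|_2^2I$. The last two sums equal $J(\Phi)$. ∎

## 2 Gaussian Width of the Theta-1 Body

Both bounds in this section come from the following map on $\mathbb R^{n\times n}$:
$$\psi(Y)=n\,\mathbb E\big[\langle u,Yu\rangle\,uu^T\big],\qquad u\text{ uniform in }\mathbb S.$$
Writing $Y^\circ$ for the off-diagonal part of $Y$, we have
$$\psi(Y)=\frac{Y+Y^T+\operatorname{tr}(Y)I}{n+2}\quad(p=2),\qquad\psi(Y)=\frac{Y^\circ+(Y^\circ)^T+\operatorname{tr}(Y)I}n\quad(p=\infty).$$
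It satisfies $\psi(I)=I$ and $J(\psi)=n\,\mathbb E[(u\otimes u)(u\otimes u)^T]\succeq0$. Hence $\|\psi\|_2^2=n\omega_2=1/R$.

### 2.1 Lower Bound

We start from the moment matrix of the measure $g^2\mu$ and subtract almost its entire mean. To see that the result stays positive semidefinite, we first split off the large eigenvalues of the Choi matrix.

**Proposition 2.1.** *For $p\in\{2,\infty\}$ and $n\ge2$, we have $w_1^2\ge cR^{d/2}/\log N$.*

*Proof.* Let $\Psi=\psi^{\otimes d}$ and $\sigma=\|\Psi\|_2=R^{-d/2}$. Write $\Psi=\Psi_0+\Psi_1$, where $J(\Psi_0)$ and $J(\Psi_1)$ are the spectral parts of $J(\Psi)$ with eigenvalues at most $\sigma$ and greater than $\sigma$, respectively. Both maps are equivariant and have $\|\cdot\|_2$-norm at most $\sigma$.

Since $J(\Psi_1)\succeq0$, we can write $\Psi_1(Y)=\sum_lU_lYU_l^T$. By equivariance, $\sum_lU_lU_l^T=bI$, where
$$b=\frac{\operatorname{tr}J(\Psi_1)}N\le\frac{\|J(\Psi)\|_F^2}{N\sigma}=\sigma.$$

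Put $\Psi_1'(Y)=\Psi_1(Y^T)$. As a bilinear form on $N\times N$ matrices, $J(\Psi_1')$ is
$$(W,W')\mapsto\sum_l\operatorname{tr}(U_l^TWU_l^TW').$$
By Cauchy–Schwarz, this is at most
$$\Big(\sum_l\|U_l^TW\|_F^2\Big)^{1/2}\Big(\sum_l\|U_l^TW'\|_F^2\Big)^{1/2}=b\,\|W\|_F\|W'\|_F.$$
Consequently, the equivariant map $\Phi=\Psi-\Psi_1-\Psi_1'=\Psi_0-\Psi_1'$ satisfies
$$\Phi(Y^T)=\Phi(Y),\qquad\|J(\Phi)\|\le2\sigma,\qquad\|\Phi\|_2\le2\sigma,\qquad\Phi(I)=(1-2b)I.$$

Define
$$\varepsilon=2\sigma+\|\Phi(GG^T-I)\|,\qquad M=\Psi(GG^T)-(1-\varepsilon)I\in\mathcal M_d.$$
We have $\Psi(GG^T)\succeq\Phi(GG^T)\succeq(1-\varepsilon)I$, so $M\succeq0$. By Lemma 1.3,
$$\mathbb E\operatorname{tr}M=N\,\mathbb E\varepsilon\le CN\sigma\log N.$$

On the other hand, $\langle G,MG\rangle\ge NX$, where $X=\int(g^4-g^2)\,d\mu$. Each $g(x)$ is a standard Gaussian, so $\mathbb EX=2$ and $\mathbb EX^2\le105-30+3=78$. Cauchy–Schwarz gives $\mathbb P(X\ge1)\ge1/78$. By Markov's inequality, with probability at least $1/156$ we have both $X\ge1$ and $\operatorname{tr}M\le156\,\mathbb E\operatorname{tr}M$. On this event, (1.2) gives $h_1(G)^2\ge c/(\sigma\log N)$. ∎

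### 2.2 Upper Bound

The map $(R\psi)^{\otimes d}$ has the desired norm $R^{d/2}$, but it sends $I$ to $R^dI$, which is too large. We therefore write $R\psi$ as an average of three maps, each giving a valid bound for (1.2), and keep only typical terms in the tensor power.

Assume $n\ge3$ if $p=\infty$. The table defines the maps $\Lambda_1,\Lambda_3$ and several constants. In addition, we set $\Lambda_2(Y)=\Lambda_1(Y^T)$, $\alpha=1/(2+\rho)$ and $\gamma=\rho\alpha$, so that $2\alpha+\gamma=1$.

| | $p=2$ | $p=\infty$ |
|---|---|---|
| $\Lambda_1(Y)$ | $Y$ | $Y^\circ+\frac1n\operatorname{tr}(Y)I$ |
| $\Lambda_3(Y)$ | $\frac{(n+1)\operatorname{tr}(Y)I-Y-Y^T}{n-1}$ | $\frac n{n-2}\Big(\operatorname{tr}(Y)I-\frac{Y^\circ+(Y^\circ)^T}{n-1}\Big)$ |
| $\rho$ | $\frac{n-1}{n+2}$ | $\frac{(n-1)(n-2)^2}{n^3}$ |
| $\kappa$ | $n+2$ | $\frac{n^2}{n-2}$ |
| $\zeta$ | $\frac{n+1}{n-1}$ | $\frac{n^2-n+2}{(n-1)(n-2)}$ |
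| $y$ | $\frac1n$ | $\frac1{n-1}$ |
| $\beta$ | $2\alpha n^\alpha$ | $(1-\alpha)n(n-1)^{\alpha-1}$ |

**Lemma 2.2.** *The maps $\Lambda_i$ are self-adjoint and equivariant, and the following hold.*

1. *$\alpha\Lambda_1+\alpha\Lambda_2+\gamma\Lambda_3=R\psi$. Also $\Lambda_1(I)=\Lambda_2(I)=I$ and $\Lambda_3(I)=\kappa I$.*
2. *On $\mathcal M_1$ we have $\Lambda_1=\Lambda_2=\mathrm{id}$ and $\Lambda_3=\mathrm{id}+\zeta\Theta$, where $\Theta(Y)=\operatorname{tr}(Y)I-Y^T$ is completely positive.*
3. *$\langle\Lambda_i,\Lambda_j\rangle\ge0$ for all $i,j$.*
4. *The matrices $J(\Lambda_i)$ have a common orthonormal eigenbasis, and each triple $(\chi_1,\chi_2,\chi_3)$ of joint eigenvalues satisfies*
$$y^{-\alpha}\big(\alpha y|\chi_1|+\alpha|\chi_2|+\gamma|\chi_3|\big)\le\beta.$$

*Proof.* The identities in 1 and 2 follow by substitution. For $p=\infty$, use $Y^\circ=Y-\operatorname{tr}(Y)I/n$ on $\mathcal M_1$ and $\alpha=n^3/((3n-2)(n^2-n+2))$. Complete positivity follows from
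$$\Theta(Y)=\sum_{s<t}(E_{st}-E_{ts})Y(E_{st}-E_{ts})^T.$$

Split $\mathbb R^n\otimes\mathbb R^n$ into scalar, traceless diagonal, symmetric off-diagonal and antisymmetric matrices. The dimensions are $1,n-1,\binom n2,\binom n2$. On these spaces, the Choi matrices of the four maps sending $Y$ to $Y$, $Y^T$, $\operatorname{tr}(Y)I$ and $Y-Y^\circ$ act by the scalars
$$(n,0,0,0),\qquad(1,1,1,-1),\qquad(1,1,1,1),\qquad(1,1,0,0).$$
This gives the following eigenvalues.

| | $p=2$ | $p=\infty$ |
|---|---|---|
| $\chi_1$ | $(n,0,0,0)$ | $\big(n-1+\frac1n,\ \frac1n-1,\ \frac1n,\ \frac1n\big)$ |
| $\chi_2$ | $(1,1,1,-1)$ | $\big(\frac1n,\ \frac1n,\ 1+\frac1n,\ \frac1n-1\big)$ |
| $\rho\chi_3$ | $\big(0,\frac n{n+2},\frac n{n+2},1\big)$ | $\big(0,\ 1-\frac2n,\ (1-\frac2n)^2,\ 1-\frac2n\big)$ |

Summing with multiplicities gives $\langle\Lambda_1,\Lambda_3\rangle=\langle\Lambda_2,\Lambda_3\rangle=0$, while $\langle\Lambda_1,\Lambda_2\rangle$ is $1$ or $1/n$. This proves 3.

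The maximum of $y|\chi_1|+|\chi_2|+\rho|\chi_3|$ is $2$ for $p=2$. For $p=\infty$ it is attained on the third space and equals $\frac n{n-1}(1+\rho)$. Since $\alpha(1+\rho)=1-\alpha$, this proves 4. ∎

**Lemma 2.3.** *If $p=2$ and $n\ge7$, or if $p=\infty$ and $n\ge3$, then $\max\{\kappa^\gamma,\beta\}\le\sqrt R$.*

*Proof.* First suppose $R\ge3$, which means $n\ge7$ for $p=2$ and $n\ge9$ for $p=\infty$. Lemma 2.2(1) gives $R=1+\gamma(\kappa-1)$. Also $\kappa\ge3R$, and $\log(t)/(t-1)$ is decreasing. Hence
$$\gamma\log\kappa\le(R-1)\frac{\log3R}{3R-1}\le\frac12\log R.$$
The last inequality is equivalent to $(R+1)\log R\ge2(R-1)\log3$. This is an equality at $R=3$, and for $R\ge3$ the derivative of the left side is at least $\log3+4/3>2\log3$.

For $p=2$ we have $\alpha\le3/8$, so $\beta^2\le\frac9{16}n^{3/4}$. This is at most $R$, since $n+2\ge4(2n^3/27)^{1/4}>2n^{3/4}$ by the AM–GM inequality.

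For $p=\infty$ we have $\alpha\le2/5$, and $(1-t)(n-1)^t$ increases on $[0,2/5]$. Thus $\beta\le\frac{27}{40}n^{2/5}\le\sqrt{n/3}\le\sqrt R$.

The remaining cases, with $p=\infty$, are evaluated directly:

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\max\{\kappa^\gamma,\beta\}\le$ | 1.09 | 1.20 | 1.31 | 1.41 | 1.51 | 1.60 |
| $\sqrt R\ge$ | 1.13 | 1.26 | 1.38 | 1.50 | 1.60 | 1.70 |

This completes the proof. ∎

**Proposition 2.4.** *Under the assumptions of Lemma 2.3, $w_1^2\le(nd)^CR^{d/2}$.*

*Proof.* Draw $i_1,\dots,i_d\in\{1,2,3\}$ independently with probabilities $\alpha,\alpha,\gamma$, and put $\Lambda_{\mathbf i}=\Lambda_{i_1}\otimes\cdots\otimes\Lambda_{i_d}$. Let $d_s$ be the number of indices equal to $s$. Define
$$\mathcal E=\{d_1=d_2=\lfloor\alpha d\rfloor\},\qquad\Phi=\mathbb E[\Lambda_{\mathbf i}\mid\mathcal E].$$
The method of types [19, Theorem 11.1.4] gives $\mathbb P(\mathcal E)\ge(d+1)^{-3}e^{-d\Delta}$, where $\Delta$ is the relative entropy of $(d_1,d_2,d_3)/d$ with respect to $(\alpha,\alpha,\gamma)$. It is at most the $\chi^2$-divergence, so $\Delta\le(2/\alpha+4/\gamma)/d^2$. Since $\alpha\ge1/3$ and $\gamma\ge1/28$, we get $\mathbb P(\mathcal E)\ge cd^{-3}$.

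Let $M\in\mathcal M_d$ be positive semidefinite. By Lemma 2.2(2), $\Lambda_{\mathbf i}(M)$ is the sum of $M$ and of images of $M$ under completely positive maps. Therefore $\Phi(M)\succeq M$. Since $\Phi$ is self-adjoint, $\langle G,MG\rangle\le\langle M,\Phi(GG^T)\rangle_F$, and (1.2) yields
$$h_1(G)^2\le\|\Phi(GG^T)\|.\tag{2.1}$$

The map $\Phi$ is equivariant. It satisfies $\Phi(Y^T)=\Phi(Y)$, because $\mathcal E$ is invariant under exchanging the labels 1 and 2. We now bound its mean and the two parameters in Lemma 1.3.

First, $d_3\le\gamma d+2$ on $\mathcal E$, so $\|\Phi(I)\|\le\kappa^{\gamma d+2}$.

Second, all products $\langle\Lambda_{\mathbf i},\Lambda_{\mathbf i'}\rangle$ are nonnegative by Lemma 2.2(3). Dropping the restriction to $\mathcal E$ therefore gives
$$\mathbb P(\mathcal E)\,\|\Phi\|_2\le\|\mathbb E\Lambda_{\mathbf i}\|_2=\|R\psi\|_2^d=R^{d/2}.$$

Third, each eigenvalue of $J(\Phi)$ has the form $\mathbb E\big[\prod_j\chi^{(j)}_{i_j}\mid\mathcal E\big]$, with triples $\chi^{(j)}$ as in Lemma 2.2(4). Since $\mathbf 1_{\mathcal E}\le y^{d_1-\alpha d}$, independence gives
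$$\mathbb P(\mathcal E)\,\|J(\Phi)\|\le\max_\chi\prod_{j=1}^dy^{-\alpha}\big(\alpha y|\chi_1^{(j)}|+\alpha|\chi_2^{(j)}|+\gamma|\chi_3^{(j)}|\big)\le\beta^d.$$

Using (2.1), Lemma 1.3 and $\kappa\le3n$, we obtain
$$w_1^2\le(nd)^C\max\{\sqrt R,\kappa^\gamma,\beta\}^d.\tag{2.2}$$
Lemma 2.3 finishes the proof. ∎

**Remark 2.5.** Inequality (2.2) also holds for $p=2$ and $2\le n\le6$. In these five cases the maximum exceeds $\sqrt{R_2}$ by less than 5%. We do not know whether $\sqrt{R_2}$ is the true base there.

## 3 Gaussian Width of Higher Theta Bodies

If $w_k$ is small, then $a-g$ is a sum of squares for a small constant $a$ and most $G$. We smooth the Gram matrix of this sum as a function of $G$ and differentiate its factors in the direction $x$. Their high derivatives are small, which forces $a$ to be large. The upper bound is in Section 3.3.

### 3.1 Two Lemmas

Let $T_tQ(G)=\mathbb E[Q(G_t)\mid G]$ be the Ornstein–Uhlenbeck semigroup, where $G_t=e^{-t}G+\sqrt{1-e^{-2t}}\,G'$ and $G'$ is an independent copy of $G$. Let $\mathcal Q$ be the set of measurable maps from $\mathbb R^N$ to positive semidefinite $D\times D$ matrices of trace at most 1. Put $\tau(Q)=\mathbb E\operatorname{tr}Q(G)$.

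**Lemma 3.1.** *Let $Q\in\mathcal Q$, let $\ell\ge\log_2D$ be a positive integer, and put $s=1/(3\ell^2)$. Then*
$$T_1Q=\sum_iT_{t_i}\big[(T_sF_i)^2\big]+Q_*,$$
*where the sum is finite, $t_i\ge0$, the $F_i$ are bounded symmetric matrix functions with $\sum_i\mathbb E\|F_i\|_F^2\le2$, and $Q_*\in\mathcal Q$ has $\tau(Q_*)\le2^{-\ell}$.*

*Proof.* Put $S(Q)=-\mathbb E\operatorname{tr}(Q\log Q)$. By Jensen's inequality,
$$0\le S(Q)\le\tau(Q)\log(D/\tau(Q)).\tag{3.1}$$
The function $Q'=T_sQ-(T_sQ^{1/2})^2$ is the conditional variance of $Q(G_s)^{1/2}$ given $G$. Hence $Q'\in\mathcal Q$.

Let $A=Q(G_s)$ and $B=\mathbb E[A\mid G]$. Almost surely, the range of $A$ lies in that of $B$. Since conditional expectation minimizes mean square error,
$$\tau(Q')\le\mathbb E\|A^{1/2}-B^{1/2}\|_F^2\le\mathbb E\operatorname{tr}(A\log A-A\log B-A+B)=S(T_sQ)-S(Q).\tag{3.2}$$
For the second inequality, expand in eigenbases of $A$ and $B$ and use $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$.

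Now perform $3\ell^2$ steps. If $\tau(Q')\le\tau(Q)/2$, record $F=Q^{1/2}$ and replace $Q$ by $Q'$. Otherwise replace $Q$ by $T_sQ$.

By (3.2), a step of the second kind preserves $\tau$ and increases $S$ by more than $\tau/2$. While $\tau>2^{-\ell}$, (3.1) gives $S\le\tau\ell\log4$, so there cannot be $3\ell$ consecutive steps of this kind. The final function $Q_*$ therefore has $\tau(Q_*)\le2^{-\ell}$. Unwinding the steps gives the decomposition, and $\sum_i\mathbb E\|F_i\|_F^2\le1+\frac12+\cdots=2$. ∎

**Lemma 3.2.** *Let $q\ge1$ and $\eta=100^{-q}$. Put $b_0=1$, $b_1=-2$ and $b_r=0$ for $r\ge2$. Suppose that vectors $v_0,\dots,v_{2q}$ in a real Hilbert space satisfy*
$$\Big|\sum_{i+j=r}\langle v_i,v_j\rangle-b_r\Big|\le\eta\qquad(0\le r\le2q).$$
*Then $\|v_j\|>\eta$ for some $j$ with $q<j\le2q$.*

*Proof.* Suppose not. Put $U(z)=\sum_{j\le q}v_jz^j$ and $A=\max_{j\le q}\|v_j\|$. For $z\in[-1,1]$,
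$$\big|\,\|U(z)\|^2-(1-2z)\big|\le(2q+1)\eta+q(q+1)A\eta\le3q^2\eta(1+A).\tag{3.3}$$

By Bernstein's inequality, a polynomial of degree at most $q$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^q$ on the unit disc. Its coefficients are therefore at most $3^q$ in absolute value. Applying this to $\langle U(z),e\rangle$ for unit vectors $e$ gives
$$A^2\le9^q\big(3+3q^2\eta(1+A)\big)\le3\cdot9^q+0.27(1+A).$$
Hence $A\le2\cdot3^q$. The right side of (3.3) is then less than 1, so $\|U(1)\|^2<0$, a contradiction. ∎

### 3.2 Lower Bound

**Proposition 3.3.** *Let $p\in\{2,\infty\}$ and $D=\dim V_k$. For every integer $q\ge1$,*
$$w_k^2\ge\frac c{(q\log(qND))^3}\,\big(D\omega_q^d\big)^{-1/(4q)}.$$

*Proof.* Put $\theta=D\omega_q^d$. We may assume $\theta\le1$, since $w_k\ge\sqrt{2/\pi}$. Set $\ell=\lceil Cq\log(qND)\rceil$ and $a=w_k+2\sqrt\ell$. As $w_k\le\sqrt N$, a sufficiently large $C$ ensures that $\ell\ge\log_2D$ and
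$$3D\,2^{-\ell/2}(2ea)^{2q}\le100^{-q}.\tag{3.4}$$

Gaussian concentration gives $\mathbb P(h_k(G)>a)\le e^{-2\ell}$. On this event put $Q(G)=0$. Otherwise, Lemma 1.2 provides $Q(G)\succeq0$ with $\phi^TQ(G)\phi=1-g/a$. We take the solution of least Frobenius norm, which is measurable in $G$. Its trace is $\int(1-g/a)\,d\mu=1$, so $Q\in\mathcal Q$. Apply Lemma 3.1 to $Q$.

With $\mathrm{He}_r$ the monic Hermite polynomials, define
$$\mathcal A_r(Q)=\frac1{r!}\int\mathbb E\big[\mathrm{He}_r(g(x))\,\phi(x)^TQ(G)\phi(x)\big]\,d\mu(x).$$
Then $\mathcal A_r(T_tQ)=e^{-rt}\mathcal A_r(Q)$. Hölder's inequality on the exceptional event, and the bound $\phi^TQ_*\phi\le D\operatorname{tr}Q_*$, give
$$|\mathcal A_r(Q)-(2a)^{-r}b_r|\le2\cdot2^{-\ell/2},\qquad|\mathcal A_r(Q_*)|\le D\,2^{-\ell/2}.\tag{3.5}$$

Let $\partial_x$ denote differentiation in $G$ along $x$. Define
$$v_j=\frac{(2ea)^j}{j!}\Big(e^{-jt_i}\,\partial_x^j(T_sF_i)(G)\,\phi(x)\Big)_i,$$
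a square integrable vector-valued function of $(G,x)$. The functions $T_sF_i$ are smooth with bounded derivatives. Gaussian integration by parts replaces the factor $\mathrm{He}_r(g(x))$ by $\partial_x^r$, so the Leibniz rule yields
$$\sum_{j+j'=r}\langle v_j,v_{j'}\rangle=(2ea)^r\big(e^{-r}\mathcal A_r(Q)-\mathcal A_r(Q_*)\big).$$
By (3.4) and (3.5), Lemma 3.2 applies. Thus $\|v_j\|>100^{-j}$ for some $j$ with $q<j\le2q$.

We now bound this vector from above. The second moment matrix of $x^{\otimes j}\otimes\phi(x)$ has the same nonzero eigenvalues as the integral operator with kernel $\langle x,x'\rangle^j\langle\phi(x),\phi(x')\rangle$. By the Schur test and Cauchy–Schwarz, its norm is at most
$$\sup_x\int\big|\langle x,x'\rangle^j\langle\phi(x),\phi(x')\rangle\big|\,d\mu(x')\le(\omega_j^dD)^{1/2}\le\theta^{1/2}.$$
Applying this to each row of $T_sF_i$ gives
$$\int|\partial_x^j(T_sF_i)\phi(x)|^2\,d\mu\le\theta^{1/2}\|\nabla^jT_sF_i\|_F^2.$$
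The Hermite expansion of $F_i$ also gives
$$\mathbb E\|\nabla^jT_sF_i\|_F^2\le\sup_{r\ge0}r^je^{-2sr}\cdot\mathbb E\|F_i\|_F^2\le j!\,(2s)^{-j}\,\mathbb E\|F_i\|_F^2.$$
Summing over $i$, we find $\|v_j\|^2\le(2ea)^{2j}s^{-j}\theta^{1/2}$.

The two bounds on $v_j$ imply $a\ge c\ell^{-1}\theta^{-1/(8q)}$. Since $a\le4\sqrt\ell\,w_k$, the proposition follows. ∎

**Corollary 3.4.** *For $p=2$, we have $w_k^2\ge(nd)^{-C}(1+n^2/k^2)^{cd}$. For $p=\infty$ and $k\le n-2$, we have $w_k^2\ge(nd)^{-C}\exp(2^{-n}d/(4n^2))$.*

*Proof.* The first claim is trivial for $k>n\sqrt d$, so assume $k\le n\sqrt d$. Then $\log D$ and all choices of $q$ below are polynomial in $nd$. By (1.1) and Proposition 3.3,
$$w_k^2\ge(nd)^{-C}(D_k\omega_q)^{-d/(4q)}.$$

Let $p=2$ and $\nu=n-1$. Then
$$\omega_q^{-2}=\prod_{i=0}^{q-1}\Big(1+\frac\nu{2i+1}\Big)^2\ge\prod_{i=1}^{2q}\Big(1+\frac\nu i\Big)=D_{2q}.$$

If $k\ge\nu$, take $q=\lceil60k^2/\nu\rceil$. From $D_k\le(2ek/\nu)^\nu$ and $D_{2q}\ge(2q/\nu)^\nu$ we get $D_k\omega_q\le2^{-\nu}$. Hence $w_k^2\ge(nd)^{-C}e^{cdn^2/k^2}$, as required.

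If $k<\nu$, monotonicity first gives $w_k^2\ge w_\nu^2\ge(nd)^{-C}e^{cd}$. Next take $q=2k$. From $D_k\le(2e\nu/k)^k$ and $D_{4k}\ge(\nu/(4k))^{4k}$ we get $D_k\omega_q\le(32ek/\nu)^k$, and thus $w_k^2\ge(nd)^{-C}(\nu/(32ek))^{d/8}$. The first estimate proves the claim when $\nu/k\le(32e)^2$, and the second proves it otherwise.

For $p=\infty$ and $k\le n-2$, take $q=n^2$. We have $D_k\le2^{n-1}-1$ and
$$\omega_q\le2^{1-n}+(1-2/n)^{2q}\le2^{1-n}+e^{-4n}.$$
Therefore $D_k\omega_q\le1-2^{-n}$, which gives the second claim. ∎

### 3.3 Upper Bound

**Proposition 3.5.** *For $p=2$, we have $w_k^2\le(nd)^C(1+n^2/k^2)^{Cd}$.*

*Proof.* Let $\lambda$ be the maximum of $\mathbb E[Zf_0(Z)f_1(Z)]$ over even polynomials $f_0$ and odd polynomials $f_1$ of degree at most $k$ with $\mathbb Ef_0(Z)^2=\mathbb Ef_1(Z)^2=1$. For maximizers $f_0,f_1$ and $x'=u_1'\otimes\cdots\otimes u_d'\in\Omega$, put
$$F_{x'}(x)=\prod_if_0(\langle u_i,u_i'\rangle)+\prod_if_1(\langle u_i,u_i'\rangle).$$
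This lies in $V_k$ by (1.1). Parity and rotation invariance give
$$\int F_{x'}(x)^2\,d\mu(x')=2,\qquad\int F_{x'}(x)^2\,x'\,d\mu(x')=2\lambda^dx.$$
For a pseudo-expectation $L$, the measure $\frac12L(F_{x'}^2)\,d\mu(x')$ is therefore a probability measure with mean $\lambda^dL(x)$. Hence $\lambda^dK_k\subset\operatorname{conv}\Omega$. Taking a $1/(2d)$-net in each sphere shows that $\mathbb E\max_\Omega g\le C\sqrt{nd\log(2d)}$. It remains to prove $\lambda^{-2}\le1+Cn^2/k^2$.

If $k\le4n$, use the normalized monomials of degrees $k-1$ and $k$. They give
$$\lambda^{-2}\le\frac{\omega_{k-1}}{\omega_k}=1+\frac{n-1}{2k-1}\le1+\frac{4n^2}{k^2}.$$

If $k>4n$, use the orthonormal Gegenbauer polynomials of $Z$. In this basis, multiplication by $Z$ is tridiagonal, with zero diagonal and positive off-diagonal entries $a_j$ satisfying
$$4a_j^2=1-\frac{(n-2)(n-4)}{(2j+n-2)(2j+n-4)}\ge1-\frac{n^2}{4j^2}\qquad(j\ge2).$$
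Compare the block of degrees $\lceil k/2\rceil,\dots,k$ with the adjacency matrix of a path. This gives a polynomial $f$ of degree at most $k$ with $\mathbb Ef(Z)^2=1$ and
$$\mathbb E[Zf(Z)^2]\ge\sqrt{1-n^2/k^2}\,\cos(2\pi/k).$$
Splitting $f$ into its even and odd parts shows that the left side is at most $\lambda$. ∎

## 4 The Sufficient Number of Measurements

We show that the widths of the theta bodies control exact recovery up to polynomial factors. Throughout this section, $d\ge2$ and $p\in\{2,\infty\}$.

### 4.1 Failure of Recovery

The following standard argument applies to tensors of every rank.

**Lemma 4.1.** *If $1\le m<w_k^2/64$, then with probability greater than $0.7$ no nonzero tensor is a minimizer of its own program (1). In particular, $m_k^{(p)}\ge w_k^2/64$.*

*Proof.* Let $A$ be the $m\times N$ measurement matrix. Since $K_k$ lies in the unit ball, Gordon's inequality [20] gives
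$$\mathbb E\min_{|v|=1}h_k(A^Tv)\ge w_k-\sqrt m.$$
By Gaussian concentration, with probability at least $1-e^{-2}$ the set $A(K_k)$ contains the ball of radius $w_k-\sqrt m-2$.

For a fixed $x\ne0$, we also have $|Ax|\le(\sqrt m+2)|x|$ with probability at least $1-e^{-2}$. The assumption implies $w_k>2\sqrt m+4$. On the intersection of the two events, there is therefore a tensor $x'$ with $Ax'=Ax$ and
$$\|x'\|_{K_k}<|x|\le\|x\|_{K_k}.$$
The intersection has probability at least $1-2e^{-2}>0.7$.

The second event depends on $x$. The first sentence of the lemma must therefore be read in the narrower sense proved here: *each fixed* nonzero tensor fails with probability greater than $0.7$. No simultaneous statement is claimed or used, and the bound on $m_k^{(p)}$ follows. ∎

### 4.2 The Normal Cone at a Rank-1 Tensor

As in [5, Section 4.2], we remove the tangent coordinates of $G$ and complete the rest to a normal vector.

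**Lemma 4.2.** *With $k'=\max\{1,k-2\}$, we have $m_k^{(p)}\le C(nd)^4\,w_{k'}(d-1)^2$.*

*Proof.* Choose an orthonormal basis in each factor so that $x^0=e_1\otimes\cdots\otimes e_1$. In these bases, write $x_a=\prod_iu_{i,a_i}$ and $\mathbf 1=(1,\dots,1)$. Let $h'$ be the support function of $K_{k'}$ in order $d-1$, and let $L$ be a pseudo-expectation of level $k$ in order $d$.

Fix $j$ and put $x'=\bigotimes_{i\ne j}u_i$. We claim that, for every index $t$ and every tensor $H$ of order $d-1$,
$$L\big(u_{j,t}^2\langle H,x'\rangle^2\big)\le h'(H)^2L(u_{j,t}^2).\tag{4.1}$$

If $k'=1$, apply (1.2) to the positive semidefinite matrix $L(u_{j,t}^2\,x'x'^T)\in\mathcal M_{d-1}$.

Otherwise, assume $H\ne0$ and put $f=\langle H,x'\rangle$ and $a=h'(H)$. By Lemma 1.2 we have $a\pm f\in\Sigma_{k-2}$, so
$$a^2-f^2=\frac{(a-f)^2(a+f)+(a+f)^2(a-f)}{2a}\in\Sigma_{k-1}.$$
This function is even, so it is a sum of squares of even functions and of odd functions. Multiplying the former squares by $|x'|^2=1$ writes it as a sum of squares of odd functions of degree at most $k$. By (1.1), the product of such a function with $u_{j,t}$ lies in $V_k$. This proves (4.1).

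Put $\delta=1-L(x_{\mathbf 1})$. Since $L(|x-x^0|^2)=2\delta$, we have
$$L\big((1-x_{\mathbf 1})^2\big)\le2\delta,\qquad L(x_b^2)\le2\delta\quad(b\ne\mathbf 1),\qquad L(u_{j,t}^2)\le2\delta\quad(t\ne1).\tag{4.2}$$

Let $\mathcal I$ be the set of indices $a$ with at least two entries different from 1, and let $G_{\mathcal I}$ be the projection of $G$ onto these coordinates. Partition $\mathcal I$ by the first two such positions $i<j$ and their values $a_i=s$, $a_j=t$. There are at most $(nd)^2/2$ classes.

The part of $g$ belonging to one class has the form $f=u_{j,t}\langle H,x'\rangle$. Replacing its factor $u_{i,s}$ by $u_{i,1}$ gives a linear form $\tilde f=u_{j,t}\langle\tilde H,x'\rangle$. Let $b$ have entry $s$ at position $i$ and entry 1 elsewhere. Then $x_{\mathbf 1}f=x_b\tilde f$, so
$$f=(1-x_{\mathbf 1})f+x_b\tilde f.$$
Cauchy–Schwarz, (4.1) and (4.2) give $L(f)\le2\delta\big(h'(H)+h'(\tilde H)\big)$.

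Let $\tau=2\sum\big(h'(H)+h'(\tilde H)\big)$, summed over all classes. We have shown that
$$\langle\tau x^0+G_{\mathcal I},\,L(x)-x^0\rangle\le0$$
for every $L$. Thus $\tau x^0+G_{\mathcal I}$ lies in the normal cone $\mathcal N$ of $K_k$ at $x^0$.

Each $H$ and $\tilde H$ is a standard Gaussian vector in a subspace. The Jensen and Poincaré inequalities bound $\mathbb Eh'(H)^2$ and $\mathbb Eh'(\tilde H)^2$ by $w_{k'}(d-1)^2+1$. Since $\tau$ is independent of $G_{\mathbf 1}$,
$$\Delta^2:=\mathbb E\operatorname{dist}(G,\mathcal N)^2\le1+d(n-1)+\mathbb E\tau^2\le C(nd)^4w_{k'}(d-1)^2.$$
By [1, Corollary 3.3 and Proposition 3.6], if $m/\sqrt{m+1}\ge\Delta+2$, then $x^0$ is the unique minimizer with probability at least $1-e^{-2}$. ∎

### 4.3 Proofs of the Main Theorems

*Proof of Theorem 1.* The lower bound follows from Proposition 2.1 and Lemma 4.1, since $\log N=d\log n$. The upper bound follows from Lemma 4.2 and Proposition 2.4 in order $d-1$. ∎

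*Proof of Theorem 2.* The lower bounds follow from Corollary 3.4 and Lemma 4.1. For the upper bound, combine Lemma 4.2 with Proposition 3.5 in order $d-1$. As $k'\ge k/3$, we have $1+n^2/k'^2\le(1+n^2/k^2)^9$. ∎

**Remark 4.3.** The computations supporting the conjecture in [5] cover $d=3$, $n\le9$ and $d=4$, $n\le8$. In all these formats $R_2^{d/2}$ is smaller than $dn$, so they are consistent with Theorem 1.
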